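# How Good Is the Best Mode? Tight Horizon Bounds for Minimum-Time MM-LMPC of a Planar Point Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Modal Learning Model Predictive Control (MM-LMPC) refines several routes around obstacles and attains the best of their limiting costs. We determine how far these limits can be from optimal for a speed-limited point vehicle in a planar minimum-time task. Let $N$ be the horizon, let $R$ bound the radius of every obstacle-free disk in units of the maximal step, and put $\lambda=\sqrt{96}\,R/N^{3/2}$. Consider the hard-constrained design, solved exactly, and suppose that executions eventually follow the selected route. Then the shortest length of each route, divided by its limiting cost, is at least $1-\lambda-32/N$, for all initial trajectories and all choices among optimal plans. The worst-case relative loss is of order $\min\{1,\,1/N+R/N^{3/2}\}$. For a variant that keeps the route in the state, the worst-case ratio is $\max\{1-\lambda,0\}+O(1/N)$, so the critical horizon is asymptotically $(96R^2)^{1/3}$. We also give a tie-breaking rule that brings each limit within one step of its route's optimum for every $N\ge2$. Both guarantees fail in three dimensions.

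**Index Terms.** Model predictive control, iterative tasks, multi-modal control, minimum-time control, suboptimality bounds.

## I. Introduction

Learning Model Predictive Control (LMPC) [2] compensates for a short prediction horizon by ending each plan at a state recorded in an earlier execution. Among obstacles, it can spend all of its executions on an inferior route. Hashimoto, Hashimoto, and Kishida [1] address this with MM-LMPC, in which routes are treated as modes and a bandit rule decides which mode to refine. For their hard-constrained design, they prove that the cost of mode $m$ converges to a limit $c_m^*$, and they bound the regret against $c^*=\min_m c_m^*$.

This benchmark is produced by the algorithm itself. If the controller stops improving far from the optimum of its route, small regret against $c^*$ says little. We therefore ask whether one initial trajectory per route is enough, and how long the horizon must be for that.

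We answer this for a speed-limited point vehicle in the plane. The geometry enters through one number, the radius $R$ of the largest obstacle-free disk. The number of obstacles, their shapes, and the length of the task play no role. Adding obstacles cannot increase $R$, so clutter improves the guarantee.

The reason is that a minimum-time controller gains nothing from a shortcut that saves less than one step. On a circle of radius $r$, a chord spanning $N$ steps saves about $N^3/(24r^2)$. Turns of radius above roughly $\sqrt{N^3/24}$ can therefore persist forever, but such wide turns need open space to form a long detour. We show that this mechanism accounts for the entire worst-case loss, up to $O(1/N)$.

Assuming exact optimization and eventual agreement between selected and executed routes, Theorem 2 bounds the loss of every mode. It covers the hard design of [1], and also the soft design when trajectories of the selected route carry no penalty. If a globally shortest route is among the modes, it compares $c^*$ with the global minimum time. Theorem 3 shows that, for hard terminal constraints, breaking ties by length removes the dependence on $R$. Theorem 4 shows that the order of the loss in Theorem 2 is exact, and that the constant $96$ cannot be lowered.

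**Related work:**

*Optimality of LMPC:* Sufficient conditions for an LMPC fixed point to be optimal are given in [2] under convexity, and in [3] for constrained linear-quadratic problems under a constraint qualification. A suboptimal fixed point is also exhibited in [3]. Minimum-time LMPC [4] and the receding-horizon planner of [5] guarantee feasibility and monotone improvement. We know of no earlier horizon-dependent bound on the gap between an LMPC limit and the optimum among obstacles that is uniform over initial trajectories.

*Shortening within a homotopy class:* Repeated replacement of subarcs by shortest paths goes back to Birkhoff [6]; see [7] for recent work on the limits of shortcutting. Theorem 3 adapts Birkhoff's argument. We take lifted triangulations from Hershberger and Snoeyink [8], and the idea of storing the route in the state from [9].

*Local-to-global geometry:* In a Gromov hyperbolic space, paths that are efficient on all sufficiently long windows are efficient globally [10, Ch. III.H], [11, Ch. 3]. That principle requires windows at least proportional to the hyperbolicity constant, which here would mean a horizon at least of order $R$. Theorem 1 works with windows of order $R^{2/3}$ and has a sharp leading constant. The link between turning radius and inscribed disks is inspired by the Pestov–Ionin theorem [12] and its relatives [13]. Those results assume a pointwise curvature bound, which our trajectories need not satisfy.

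## II. Problem Formulation

During each sampling period, the vehicle applies a measurable velocity profile $u_t:[0,1]\to\mathbb R^2$:
$$
x_{t+\tau}=x_t+\int_0^\tau u_t(\xi)\,d\xi\in\mathcal X,\qquad |u_t|\le1,\quad 0\le\tau\le 1. \tag{1}
$$
Every execution starts at $x_S$ and stops at the first sampling instant at which it is at $x_F$. The stage cost $h$ is one before that instant and zero afterwards. A trajectory is thus a 1-Lipschitz curve $x:[0,T]\to\mathcal X$, and its cost is the integer $T$.

This idealizes the vehicle simulated in [1]. We omit its acceleration and heading limits, and we enforce obstacle avoidance between samples. Remark 2 treats vehicles with further states.

**Assumption 1 (Free Space).** The set $\mathcal X\subset\mathbb R^2$ is a compact connected region bounded by finitely many disjoint piecewise $C^1$ Jordan curves without cusps. Every disk in $\mathcal X$ has radius at most $R$. Every path in $\mathcal X$ from $x_S$ to $x_F$ is longer than the horizon $N$.

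The last condition only excludes tasks that fit inside one horizon.

A *route* is a homotopy class of paths from $x_S$ to $x_F$. Let $(Y,d)$ be the universal cover of $\mathcal X$ with its shortest-path metric, and fix a lift of $x_S$. The trajectories of route $m$ lift to curves with a common endpoint $x_F^m$. Let $\ell_m=d(x_S,x_F^m)$ be the shortest length on that route. The global minimum time is $T^*=\lceil\min_m\ell_m\rceil$, where the minimum is over all routes.

The region $\mathcal X$ is locally CAT(0) [14], so $Y$ is a proper CAT(0) space [10, II.4]. Write $F_o=\frac12d(o,\cdot)^2$. We use three standard properties of CAT(0) spaces.

**(G1)** [10, Part II] Distance functions are convex, local geodesics are geodesics, and attaching a ray at a point preserves the CAT(0) property. If $p$ lies at fraction $\tau$ of the geodesic from $A$ to $B$, then
$$F_o(p)\le(1-\tau)F_o(A)+\tau F_o(B)-\tfrac12\tau(1-\tau)d(A,B)^2 .$$

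**(G2)** (Quadruple comparison [15, Prop. 2.4].) The function $F_o-F_q$ is $d(o,q)$-Lipschitz.

**(G3)** (Reshetnyak majorization [16].) For every closed geodesic polygon there is a convex planar polygonal region, possibly degenerate, with the same side lengths and a 1-Lipschitz map into the space that takes each side isometrically onto the corresponding side.

## III. Review of Multi-Modal LMPC

Let $\mathcal M$ be a finite set of routes, each with a feasible initial trajectory. An execution of mode $m\in\mathcal M$ solves, at each integer time $s$,
$$
V_s=\min\ \sum_{t=s}^{s+N-1}h(x_{t|s})+Q_m(x_{s+N|s}) \tag{2}
$$
over plans that start at the current state and obey (1). It then applies the first step of a minimizer. The terminal cost is built from the sampled states $x_t^i$ of the stored trajectories:
$$
Q_m(x)=\min\{T_i-t+\pi_{i,m}:\ x^i_t=x\},\qquad \min\emptyset=+\infty .
$$

We require $\pi_{i,m}=0$ whenever trajectory $i$ follows route $m$, as in the experiments of [1]. For other trajectories, the *hard* design has $\pi_{i,m}=+\infty$, and the *soft* design has a finite membership penalty $\pi_{i,m}\ge0$. Problem (2) is assumed to be solved exactly. The bandit rule of [1] selects every mode infinitely often, and we use no other property of it.

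Shifting an optimal plan and appending one stored step gives $0\le V_{s+1}\le V_s-1$ before arrival. Hence an execution of cost $c$ satisfies
$$
c\le s+V_s\le V_0\qquad(0\le s\le c). \tag{3}
$$
Suppose that a stored trajectory $x'$ of route $m$ has cost $c'$, and that $x'_t$ can be reached from the current state in $n\le N$ steps. Going there and then following $x'$ shows that
$$
V_s\le n+c'-t. \tag{4}
$$

Problem (2) typically has many minimizers, and [1] does not specify which one is used. A guarantee for the method as stated must therefore hold for all of them.

## IV. Route-Aware Design and Tie-Breaking

### A. Route-Aware Design

A plan in (2) may pass an obstacle on the wrong side and so change the route. The *route-aware* design prevents this by running the hard design on $Y$ with target $x_F^m$. Equivalently, the state is augmented by the homotopy class of the path traveled so far.

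### B. Tie-Breaking Rules

The *retaining rule* keeps the previous plan, with its stored continuation, whenever that plan is still optimal. At time $0$, the previous plan is the latest trajectory of the mode. A similar acceptance test is used in [5].

The *shortest-plan rule* applies to the hard and route-aware designs. It considers all plans which, followed by a stored continuation, arrive in exactly $V_s$ steps, and it selects one of least total length. We denote this length by $U_s$. The vehicle moves at unit speed along a shortest path toward the selected terminal state. Since finitely many states are stored, $U_s$ is attained.

## V. Theoretical Analysis

We first show that each limiting cost is the duration of a curve that is nearly shortest on every window. We then compare such curves with geodesics, which yields the performance bound. The shortest-plan rule is treated last.

**Assumption 2 (Eventual Route Consistency).** For each $m\in\mathcal M$, all but finitely many executions of mode $m$ follow route $m$.

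For the hard design, this is Assumption 5 of [1]. For the route-aware design, it holds automatically.

Put $L=N+1$. A *window* is an interval $[s,s+L]$ with $s$ an integer. For $D\ge1$, a *$D$-stall* is a 1-Lipschitz curve $z:[0,T]\to Y$, with $T\ge L$ an integer, such that
$$
d(z_s,z_{s+L})\ge L-D \tag{5}
$$
on every window in $[0,T]$.

**Lemma 1 (Limits Are Stalls).** *Under Assumptions 1 and 2, in any of the three designs, the costs of mode $m$ are eventually equal to a constant $c_m^*$. There is a 1-stall of duration $c_m^*$ from $x_S$ to $x_F^m$.*

*Proof.* By (3) and (4) with $s=t=n=0$, the costs are eventually non-increasing. They are integers, so they are eventually equal to some $T$, and $T\ge L$ by Assumption 1.

Let $z^k$ be the lift of the $k$-th execution of mode $m$, and let $k<k'$ be large. If $d(z^{k'}_s,z^k_{s+L})\le N$ for some window, then (3) and (4) give
$$T\le s+N+T-(s+L)=T-1.$$
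Hence all these distances exceed $N$. By the Arzelà–Ascoli theorem, a subsequence of $(z^k)$ converges uniformly. Its limit satisfies (5) with $D=1$. ∎

For the next lemmas, define
$$
\delta=\frac DL,\qquad W=\frac{L(L^2-1)}{12},\qquad r=\sqrt{\frac{W}{2D}},\qquad \omega=\sqrt{\frac{LD}2},\qquad w_i=\frac{i(L-i)}{2W}.
$$
Unless indicated otherwise, sums over $i$ run from $1$ to $L-1$. The weights are symmetric about $L/2$ and satisfy
$$\sum_i w_i=1,\qquad \sum_i w_i(i/L)^2=\frac3{10}-\frac1{5L^2}.$$

A stall can have corners. The next lemma shows that, after averaging with these weights, it behaves like a curve of turning radius at least $r$.

**Lemma 2 (Averaged Curvature).** *Let $D<L$, and let $z$ be a 1-Lipschitz curve in a CAT(0) space that satisfies (5) on $[s,s+L]$. For every point $o$,*
$$
K_s(o):=\sum_i w_i\big[F_o(z_{s+i+1})-2F_o(z_{s+i})+F_o(z_{s+i-1})\big]\ \ge\ 1-5\delta-\frac{d(o,z_{s+L/2})}{r}.
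$$

*Proof.* Take $s=0$. Let $q=z_{L/2}$ and $\chi=d(z_0,z_L)$. Let $p_i$ be the point at fraction $i/L$ of the geodesic from $z_0$ to $z_L$, and put $e_i=d(z_i,p_i)$. Summation by parts gives
$$
WK_0(o)=\sum_i\Big[\big(1-\tfrac iL\big)F_o(z_0)+\tfrac iLF_o(z_L)-F_o(z_i)\Big].
$$
By (G1) and $\chi\ge L-D$, it follows that
$$
WK_0(o)\ge W(1-2\delta)-\sum_i\big[F_o(z_i)-F_o(p_i)\big]. \tag{6}
$$

We have $d(q,z_i)\le|i-L/2|$. The triangle inequality with $z_0$ (if $i\ge L/2$) or with $z_L$ (if $i\le L/2$) gives $d(q,p_i)\ge|i-L/2|-D$. Hence $F_q(z_i)-F_q(p_i)\le D|i-L/2|$. Since $\sum_i|i-L/2|\le(L-1)^2/4\le3W/L$, property (G2) yields
$$
\sum_i\big[F_o(z_i)-F_o(p_i)\big]\le d(o,q)\sum_ie_i+3\delta W. \tag{7}
$$

It remains to bound $\sum_ie_i$. Apply (G3) to the polygon with vertices $z_0,\dots,z_L$. Let $\hat z_i,\hat p_i$ be the corresponding planar points, and put $v_i=\hat z_i-\hat p_i$. Then $e_i\le|v_i|$, $v_0=v_L=0$, and
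$$
\sum_{i=0}^{L-1}|v_{i+1}-v_i|^2=\sum_{i=0}^{L-1}|\hat z_{i+1}-\hat z_i|^2-\frac{\chi^2}L\le L-\frac{(L-D)^2}{L}\le2D .
$$
Since $\sum_{i=0}^{L-1}\big(\frac{L-1}2-i\big)^2=W$, the Cauchy–Schwarz inequality gives
$$
\sum_i|v_i|=\sum_{i=0}^{L-1}\Big(\frac{L-1}2-i\Big)\big(|v_{i+1}|-|v_i|\big)\le\sqrt{2DW}=\frac Wr .
$$
Substituting this into (7) and (6) proves the lemma. ∎

The first consequence is a maximum principle in balls of radius below $r$.

**Lemma 3 (Maximum Principle).** *Let $z$ be a $D$-stall with $32\delta<1$, let $[a,b]\subset[0,T]$ be a real interval, and put $f(t)=d(o,z_t)$. If $f(a),f(b)\le\rho$ and $M:=\max_{[a,b]}f\le(1-5\delta)r$, then $M\le\rho+6\omega$.*

*Proof.* We have $L\ge33$ and $\omega>4$, and we may assume $M>\rho$.

Let $a'\le b'$ lie in a common window, and let $t=(1-\tau)a'+\tau b'$ with $0\le\tau\le1$. By (5) and the triangle inequality, $d(z_{a'},z_{b'})\ge b'-a'-D$. Apply (G1) with base point $z_t$. The squared distance from $z_t$ to the point at fraction $\tau$ of the geodesic from $z_{a'}$ to $z_{b'}$ is then at most
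$$
\tau(1-\tau)\big[(b'-a')^2-d(z_{a'},z_{b'})^2\big]\le\omega^2 .
$$
Convexity of $d(o,\cdot)$ now gives
$$
f(t)\le(1-\tau)f(a')+\tau f(b')+\omega. \tag{8}
$$

Every subinterval of $[0,T]$ of length at most $N$ lies in a window. Thus (8) settles the case $b-a\le N$. Suppose that $b-a>N$, and let $f(t_0)=M$.

If $t_0\le a+L/2+1$, apply (8) on $[a,a+N]$, where $\tau\le0.55$. This gives $0.45(M-\rho)\le\omega$, which suffices. The case $t_0\ge b-L/2-1$ is symmetric.

In the remaining case, put $s_1=\lceil a\rceil$ and $s_2=\lfloor b\rfloor-L$. Some integer $s_0\in[s_1,s_2]$ satisfies $|s_0+L/2-t_0|\le\frac12$. Define $A_s=\sum_iw_if(s+i)^2$. By Lemma 2,
$$A_{s+1}-2A_s+A_{s-1}=2K_s(o)\ge0\qquad(s_1<s<s_2),$$
so $A_{s_0}\le\max\{A_{s_1},A_{s_2}\}$.

By (8), $f(s_1+i)\le\rho+1+\omega+(i/L)(M-\rho)$, and a symmetric bound holds in the window starting at $s_2$. Minkowski's inequality and $\sqrt{3/10}<0.55$ therefore give
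$$
\sqrt{A_{s_0}}\le\rho+1+\omega+0.55(M-\rho).
$$
Applying (8) to the pairs $s_0+i$, $s_0+L-i$ and averaging gives
$$
M-\tfrac12\le f(s_0+L/2)\le\sum_iw_if(s_0+i)+\omega\le\sqrt{A_{s_0}}+\omega .
$$
Hence $0.45(M-\rho)\le2\omega+\frac32\le2.4\,\omega$, and the claim follows. ∎

Planarity enters through the next lemma, whose proof uses Delaunay's classical argument with the power of a point.

**Lemma 4 (Small Triangles).** *If $\mathcal X$ is polygonal and $\rho>R$, then $\mathcal X$ has a triangulation, with all vertices on $\partial\mathcal X$, in which each triangle $\Delta$ lies within distance $\rho$ of a point $o_\Delta\in\Delta$.*

*Proof.* Choose $\varepsilon>0$ with $R^2+\varepsilon^2\le\rho^2$, and subdivide $\partial\mathcal X$ into edges of length at most $2\varepsilon$. Take a constrained Delaunay triangulation on these vertices [17]. In it, the two angles opposite any interior edge sum to at most $\pi$. Let $o_\Delta\in\Delta$ and $\rho_\Delta$ be the center and radius of the smallest disk containing $\Delta$. Fix a triangle that maximizes $\rho_\Delta$.

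If $\Delta$ is obtuse, its longest side is a diameter of that disk. Were this side interior, the opposite angle in the neighboring triangle would be acute, and the neighbor would need a larger disk. So it is a boundary edge, and $\rho_\Delta\le\varepsilon$.

Otherwise, $o_\Delta$ is the circumcenter. Follow the segment from $o_\Delta$ to a nearest boundary point $q$, and consider the power of $q$ with respect to the circumcircles of the successive triangles.

At each crossed edge, the old power function minus the new one is affine and vanishes on the edge. It is nonnegative at the new vertex by the Delaunay condition. Hence the power of $q$ never increases. In the last triangle, $q$ is a vertex or lies on an edge of length at most $2\varepsilon$, so its power is at least $-\varepsilon^2$. Thus $\rho_\Delta^2\le|o_\Delta-q|^2+\varepsilon^2\le R^2+\varepsilon^2$. ∎

**Lemma 5 (Monotone Tracking).** *Let $\mathcal X$ be polygonal, let $z$ be a $D$-stall, and let $\rho>R$ satisfy $2\rho/r+32\delta<1$. There are points $y_t$, moving monotonically along the geodesic from $z_0$ to $z_T$, such that $d(z_t,y_t)\le2\rho+6\omega$ for all $t\in[0,T]$.*

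*Proof.* Since $\omega^2/r^2=12D^2/(L^2-1)$ and $L\ge33$, we have
$$
6\omega\le21\delta r,\qquad\text{and hence}\qquad\rho+6\omega<(1-5\delta)r. \tag{9}
$$
Lift the triangulation of Lemma 4 to $Y$. All vertices lie on the boundary and $Y$ is simply connected. Each interior edge therefore separates $Y$, and the adjacency graph of the triangles is a tree.

*Confinement.* Suppose that $z_a$ and $z_b$ lie in one triangle $\Delta$. Let $C$ be the set of points within distance $\rho$ of both, and put $M(o)=\max_{t\in[a,b]}d(o,z_t)$. We claim that $M\le\rho+6\omega$ on $C$.

The set $C$ is convex and $M$ is continuous. By Lemma 3, $M$ takes no value in the nonempty interval $(\rho+6\omega,(1-5\delta)r]$ on $C$. It therefore suffices to prove the bound at the single point $o_\Delta\in C$.

We use induction on the size of a finite subtree that contains $\Delta$ and covers $z([a,b])$. At times when $z_t\in\Delta$, we have $d(o_\Delta,z_t)\le\rho$. This also settles the base case.

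Each maximal excursion $(a',b')$ outside $\Delta$ stays beyond one edge of $\Delta$. Its endpoints lie on that edge, and hence in the neighboring triangle. The excursion is covered by the branch of the subtree beyond that edge, which is smaller. The induction hypothesis applies to $[a',b']$, and $o_\Delta$ is within $\rho$ of both $z_{a'}$ and $z_{b'}$. Thus $d(o_\Delta,z_t)\le\rho+6\omega$ on the excursion, which proves the claim.

*Tracking.* Let $\Delta_0\ni z_0,\ \Delta_1,\dots,\Delta_n\ni z_T$ be a simple path in the tree. For $1\le k\le n$, let $t_k$ be the first time at which $z$ meets the edge $\Delta_{k-1}\cap\Delta_k$, and let $g_k$ be the first point of the geodesic on that edge. Put $t_0=0$, $t_{n+1}=T$, and $g_0=z_0$.

By separation, the times $t_k$ are non-decreasing and the points $g_k$ are ordered along the geodesic. The points $z_{t_k}$, $z_{t_{k+1}}$, and $g_k$ all lie in $\Delta_k$. By the claim, $d(z_t,g_k)\le2\rho+6\omega$ on $[t_k,t_{k+1}]$. Set $y_t=g_k$ for the largest $k\le n$ with $t_k\le t$. ∎

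We can now compare the duration of a stall with the distance between its endpoints.

**Theorem 1 (Local-to-Global Bound).** *Under Assumption 1, every $D$-stall $z:[0,T]\to Y$ satisfies*
$$
d(z_0,z_T)\ \ge\ \Big(1-\frac{2R}r-\frac{32D}{N+1}\Big)T,\qquad r=\sqrt{\frac{N(N+1)(N+2)}{24D}} .
$$

*Proof.* We may assume $2R/r+32\delta<1$. Write $\ell=d(z_0,z_T)$.

*Polygonal regions.* Choose $\rho$ and $y$ as in Lemma 5, and put $H=2\rho+6\omega$. Attach one ray to $Y$ at $z_0$ and another at $z_T$, and extend $z$ to $\mathbb R$ at unit speed along them. Distances add through the attachment points, so (5) holds on every window of the extended curve.

Set $y_t=z_t$ for $t\le0$ and for $t\ge T$, and let $o_s=y_{s+L/2}$. By monotonicity,
$$
\sum_{s=-L+1}^{T}d(o_{s-1},o_s)=L+\ell. \tag{10}
$$

We estimate $S=\sum_{s=-L}^TK_s(o_s)$ in two ways. The first and last terms equal $1$, because their windows lie in the rays. The distance $d(o_s,z_{s+L/2})$ is at most $H$, and it is nonzero for at most $T$ values of $s$. By Lemma 2,
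$$
S\ge T+L+1-5\delta(T+L-1)-TH/r. \tag{11}
$$

For the upper bound, put
$$P_s(o)=\sum_iw_i\big[F_o(z_{s+i})-F_o(z_{s+i-1})\big].$$
Then $K_s=P_{s+1}-P_s$, and each $P_s$ is 1-Lipschitz by (G2). Direct evaluation on the rays gives $P_{T+1}(o_T)=\frac12$ and $P_{-L}(o_{-L})=-\frac12$. Using (10),
$$
S=1+\sum_{s=-L+1}^{T}\big[P_s(o_{s-1})-P_s(o_s)\big]\le1+L+\ell. \tag{12}
$$
Combining (9), (11), and (12) with $L\le T$ gives $\ell\ge(1-2\rho/r-31\delta)T$. Now let $\rho\downarrow R$.

*General regions.* Map $\partial\mathcal X$, linearly in arclength, onto fine inscribed polygons whose vertices include all corners. There are no cusps, so for any $\varepsilon\in(0,1)$ the displacement of this map is $\varepsilon$-Lipschitz once the polygons are fine enough. By Kirszbraun's theorem, the displacement extends to $\mathbb R^2$ with the same Lipschitz constant.

Adding the identity and dividing by $1+\varepsilon$ gives a homeomorphism of the plane that multiplies distances by factors in $[\frac{1-\varepsilon}{1+\varepsilon},1]$. It takes $\mathcal X$ to a polygonal region whose disks have radius at most $R$. It takes $z$ to a $D_\varepsilon$-stall with $D_\varepsilon\to D$, and it does not increase $\ell$. Apply the polygonal case and let $\varepsilon\to0$. ∎

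**Theorem 2 (Near-Optimality of Every Mode).** *Suppose that Assumptions 1 and 2 hold, and put $\lambda=\sqrt{96}\,R/N^{3/2}$. In the hard, soft, and route-aware designs, for all initial trajectories and all choices among minimizers of (2),*
$$
\frac{\ell_m}{c_m^*}\ \ge\ 1-\lambda-\frac{32}N\qquad(m\in\mathcal M). \tag{13}
$$
*If $\mathcal M$ contains a globally shortest route, then $T^*/c^*$ obeys the same bound.*

*Proof.* Apply Theorem 1 to the stall of Lemma 1. For $D=1$ we have $r\ge\sqrt{N^3/24}$, so $2R/r\le\lambda$. If $m$ is globally shortest, then $T^*\ge\ell_m$ and $c^*\le c_m^*$. ∎

**Remark 1.** In the route-aware design with the retaining rule, an execution that fails to lower its mode's cost repeats the preceding trajectory. The memory is then unchanged, and so are all later executions of that mode. Thus $c_m^*$ is known at the first execution without improvement, and (13) becomes a computable lower bound on the optimum of the route.

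**Remark 2.** Suppose that the vehicle has further states, such as speed, and that its position remains 1-Lipschitz. Suppose also that it can reach any stored state in $N$ steps whenever the two positions are joined by a path of length at most $N-\sigma$, where $0\le\sigma<N$. The proof of Lemma 1 then yields a $(1+\sigma)$-stall. Hence (13) holds with right-hand side $1-\lambda\sqrt{1+\sigma}-32(1+\sigma)/N$.

For the vehicle (1), a suitable choice among minimizers lets savings smaller than one step accumulate.

**Theorem 3 (Shortest-Plan Rule).** *Suppose that Assumptions 1 and 2 hold and $N\ge2$. In the hard and route-aware designs with the shortest-plan rule, $c_m^*\le\ell_m+1$ for every $m\in\mathcal M$. If $\mathcal M$ contains a globally shortest route, then $c^*\le T^*+1$.*

*Proof.* If the selected terminal state is not the target, its distance exceeds $N-1\ge1$. Otherwise its stored successor would give a cheaper plan. Hence the $k$-th execution moves at unit speed until it arrives, at a real time $\Lambda_k$ equal to its length. For large $k$, we have $T-1<\Lambda_k\le T$, where $T=c_m^*$.

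For large $k$, (3) and (4) also give $V_s=T-s$ at all sampling instants. The shifted plan therefore remains a candidate, and $U_s$ decreases at each step by at least the distance traveled. Thus, in execution $k$,
$$
\Lambda_k\le s+U_s\qquad(0\le s\le T-1). \tag{14}
$$
The preceding execution is a candidate at $s=0$. Hence $\Lambda_k$ is eventually non-increasing, with a limit $\Lambda\ge T-1$. Along a subsequence, the lifts $z^k$ converge to a 1-Lipschitz curve $z$ that is constant on $[\Lambda,T]$.

Fix an integer $0\le s<\Lambda$, and let $t=\min\{s+2,T\}$. We claim that
$$d(z_s,z_t)\ge\min\{t,\Lambda\}-s.$$
This is clear if $d(z_s,z_t)=t-s$. Otherwise, for large $k<k'$ in the subsequence, execution $k'$ can reach $z^k_t$ from $z_s^{k'}$ in $t-s$ steps and then follow $z^k$. This candidate arrives in $V_s$ steps, so (14) gives
$$
\Lambda_{k'}\le s+d(z^{k'}_s,z^k_t)+\max\{\Lambda_k-t,0\}.
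$$
The claim follows in the limit.

Consequently, $z$ is a unit-speed geodesic on each interval $[s,\min\{s+2,\Lambda\}]$. It is a local geodesic on $[0,\Lambda]$, and hence a geodesic by (G1). Therefore $\ell_m=\Lambda\ge T-1$. ∎

## VI. Worst-Case Study

This section gives explicit instances showing that Theorem 2 is tight. Each has one mode and one initial trajectory.

### A. Setup

Suppose that the lifted initial trajectory $z$ has duration $T\ge L$ and satisfies
$$
d(z_s,z_t)>N\qquad\text{for all integers }0\le s<t\le T\text{ with }t-s\ge L. \tag{15}
$$
Then following $z$ is optimal at every time $s$, as two cases show.

- A plan that does not reach the target ends at some $z_t$ with $t\le s+N$. It costs $N+T-t\ge T-s$.
- If a plan reaches the target in $n\le N$ steps, then $s>T-L$. Moreover, $N<d(z_{T-L},z_T)\le s-T+L+n$, so $n\ge T-s$.

The retaining rule therefore repeats $z$ forever, and $c_m^*=T$.

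### B. Tightness of the Bound

**Theorem 4 (Matching Instances).** *Let $N\ge4$ and $R>0$, and put $\mu=\min\{\lambda,1\}\,(1+1/N)^{-3/2}$. Under the retaining rule, each of the following occurs for some instance satisfying Assumptions 1 and 2.*

*(i) In the route-aware design, $\ell_m/c_m^*\le\max\{1-\lambda,0\}+2/N$.*

*(ii) In all three designs, with $\mathcal X$ simply connected, $\ell_m/c_m^*\le1-\mu+\frac12\mu^{3/2}$.*

*(iii) In all three designs, with $\mathcal X$ simply connected, $\ell_m/c_m^*=1-1/(N+2)$.*

*Proof.* Let $r_0=\sqrt{L^3/24}>2$. The annulus $(1-\mu)r_0\le|x|\le r_0$ has width $\mu r_0\le2R$. Let $z_t=r_0(\cos(t/r_0),\sin(t/r_0))$. Then
$$
|z_{s+L}-z_s|\ge2r_0\sin\frac L{2r_0}>L-\frac{L^3}{24r_0^2}=N .
$$
In the universal cover of the annulus, or in an annular sector, contracting polar angles toward that of $z_s$ does not increase lengths. Hence $d(z_s,z_t)\ge d(z_s,z_{s+L})$ for $t\ge s+L$, and (15) holds.

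*(i)* Let $\mathcal X$ be the annulus. The angle $T/r_0$ returns arbitrarily close to $L/r_0$ modulo $2\pi$. So there are arbitrarily large integers $T$ with $|z_T-z_0|>N$, as Assumption 1 requires.

Moving to the inner circle, following it, and returning gives $\ell_m\le2\mu r_0+(1-\mu)T$. Since $\mu\ge\min\{\lambda,1\}-3/(2N)$, the claim holds for large $T$.

*(ii)* Let $T=\lfloor6r_0\rfloor\ge5.5r_0\ge L$, and let $\mathcal X$ be the sector of the annulus with angles in $[0,T/r_0]$. It is simply connected, so the three designs coincide.

Define $\beta\in(0,\pi/2)$ by $\cos\beta=1-\mu$. The path formed by the two tangents to the inner circle and the arc between them gives
$$
\ell_m\le(1-\mu)T+2r_0(\sin\beta-\beta\cos\beta).
$$
We have $\sin\beta-\beta\cos\beta\le\beta^3/3$ and $\beta\le\frac\pi2\sqrt\mu$. The last term is thus at most $\frac{\pi^3}{12}r_0\mu^{3/2}\le\frac12\mu^{3/2}T$.

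*(iii)* Let $\mathcal X$ be a long rectangle of width $2R$. Let $z$ follow its axis for $T\ge L$ steps at speed $(N+1)/(N+2)$. Condition (15) holds because $(N+1)^2/(N+2)>N$. ∎

Since $\mu-\frac12\mu^{3/2}\ge\frac13\min\{\lambda,1\}$, Theorems 2 and 4 give, for $N\ge4$ and each of the three designs,
$$
\sup\Big(1-\frac{\ell_m}{c_m^*}\Big)=\Theta\Big(\min\Big\{1,\ \frac1N+\frac R{N^{3/2}}\Big\}\Big).
$$
The supremum is over instances and tie-breaking rules satisfying Assumptions 1 and 2. It is $(1+o(1))\lambda$ when $\lambda\to0$ and $N\lambda\to\infty$. For the route-aware design we have, uniformly in $R$,
$$
\inf\frac{\ell_m}{c_m^*}=\max\Big\{1-\frac{\sqrt{96}\,R}{N^{3/2}},\ 0\Big\}+O\Big(\frac1N\Big).
$$

### C. Effect of the Dimension

The shell $\{x\in\mathbb R^3: a\le|x|\le a+2R\}$ has a single route and contains no ball of radius above $R$. For large $a$, let $z$ follow a great circle of the inner sphere at unit speed for $T=\lfloor2\pi a\rfloor-L$ steps.

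Shortest paths between points of that sphere are great-circle arcs, so (15) holds. Moreover, following $z$ is the unique optimal plan at each time. The cost thus remains $T$ under every tie-breaking rule, although the target is at distance less than $N+2$. Letting $a\to\infty$ shows that Theorems 2 and 3 both fail in $\mathbb R^3$.

## VII. Conclusion

For a planar speed-limited vehicle, under exact optimization and eventual route consistency, one initial trajectory per route makes MM-LMPC nearly optimal on each route once $N$ is large compared with $1+R^{2/3}$. This order is necessary when ties are left unspecified. With hard terminal constraints and ties broken by length, a horizon of two suffices for a limit within one step of the route's optimum.

The results have three limitations. The constant $32$ is not optimized, so (13) is uninformative for $N\le32$, including the horizon simulated in [1]. Theorem 3 gives no rate of convergence. For the original hard and soft designs, the worst-case ratio at a fixed positive $\lambda$ is bounded from both sides but not determined exactly.
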